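\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\D}{\ensuremath{\mathrm{D}}}
\newcommand{\W}{\ensuremath{\mathrm{W}}}
\newcommand{\B}{\ensuremath{\mathrm{B}}}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\head}[1]{\mathit{head}(#1)}
\newcommand{\pbody}[1]{\mathit{body}^{+}(#1)}
\newcommand{\nbody}[1]{\mathit{body}^{-}(#1)}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\la}{\leftarrow}

\title{The hierarchy of preference semantics in answer set programming
up to uniform equivalence:\\ a collapse and a nearly exponential gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the \D-, \W- and \B-preferred answer sets of finite propositional
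extended logic programs with a static order on their rules.
Schaub and Wang proved that, on any one program, these strategies select
increasing families of answer sets.
We determine what becomes of this hierarchy when the program may be rewritten,
provided that its preferred answer sets are preserved under every addition of
facts.
The first step collapses: \D- and \W-preference simulate each other, and
\B-preference simulates both, with at most quadratic growth and no new atoms.
The second step becomes a nearly exponential gap.
Whenever $\lambda=n/(t+1)$ is sufficiently large, some program of size at most
$n$ under \B-preference needs $2^{\Omega(\lambda/\log\lambda)}$ rules under \D-
or \W-preference if at most $t$ auxiliary atoms are allowed.
This uses no complexity assumption.
Size $2^{O(n)}$ suffices without auxiliary atoms, and linear size suffices with
$O(n)$ of them.
We also separate all three strategies from standard programs in the same sense,
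and we characterize the chains of families that the original hierarchy can
produce.
\end{abstract}

\section{Introduction}

Priorities among rules offer a convenient way of saying how conflicts are to be
decided.
A specific default should override a general one, and a recent regulation an
older one.
In answer set programming, such information is usually given as a strict partial
order on the rules, and a semantics uses this order to select preferred answer
sets.
Three strategies have become standard: the \D-preference of Delgrande, Schaub and
Tompits~\cite{DST}, the \W-preference of Wang, Zhou and Lin~\cite{WZL}, and the
\B-preference of Brewka and Eiter~\cite{BE}.
Schaub and Wang~\cite{SW} placed them in one framework.
Their main theorem states that every ordered program $P=(\Pi,<)$ satisfies
\begin{equation}\label{eq:sw}
  \AS_\D(P)\subseteq\AS_\W(P)\subseteq\AS_\B(P)\subseteq\AS(\Pi),
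\end{equation}
and their examples show that each inclusion can be proper.
Other work implements the three strategies~\cite{DST,EFLP}, studies program
equivalence under each of them~\cite{FK}, and attaches further semantics to the
chain~\cite{Simko}.

The hierarchy~\eqref{eq:sw} compares the strategies on a fixed program.
It leaves open whether a user of one strategy can obtain the effect of another by
writing a different program.
The known polynomial compilations into standard programs do not distinguish the
strategies either, since they introduce new atoms for every rule.

We strengthen~\eqref{eq:sw} to a comparison that allows arbitrary rewriting.
The rewritten program must have the same preferred answer sets as the original,
up to auxiliary atoms, whichever facts over the original alphabet are added to
both.
The steps of the hierarchy then behave very differently.
The difference between \D- and \W-preference can be removed in both directions,
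with at most quadratic growth and no new atoms.
The same construction takes both strategies into \B-preference.
In the opposite direction, a program of size $n$ under \B-preference may need
$2^{\Omega(n/\log n)}$ rules over the same atoms.
Auxiliary atoms help only slowly: a polynomial translation cannot manage with
$o(n/(\log n\log\log n))$ of them, whereas $O(n)$ are enough.
There is an exponential gap of the same kind between all three strategies and
standard programs.
We also prove a converse of~\eqref{eq:sw}: apart from two conditions on answer
sets with at most one element, the inclusions are the only constraints among the
selected families.

We deal with finite propositional programs, static orders and consistent answer
sets.
Our lower bounds impose no modularity or computability condition on the
rewriting.
They do rely on facts being allowed for all atoms of the original program.

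Section~\ref{sec:def} fixes the notation.
Section~\ref{sec:guards} gives the simulations and the converse
of~\eqref{eq:sw}.
Section~\ref{sec:sep} gives the separations and the resulting hierarchy.
After a discussion and conclusion, all proofs are collected in
Section~\ref{sec:proofs}.

\section{Definitions and notation}\label{sec:def}

A \emph{literal} is an atom $p$ or its classical negation $\neg p$, and
$\overline L$ is the complement of the literal $L$.
A \emph{rule} $r$ has the form $L\la U,\naf V$, where $U$ and $V$ are finite sets
of literals and $\mathit{not}$ applies to each member of $V$.
We put $\head r=L$, $\pbody r=U$ and $\nbody r=V$.
A \emph{program} is a finite set of rules.
Rules are identified by names, so two rules may have the same text.
A program $R$ is \emph{definite} if it contains neither kind of negation.
In that case $\Cn(R,A)$ denotes the least superset of $A$ closed under $R$.

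Let $H\subseteq X$ be sets of literals. A rule $r$ is
\begin{itemize}
\item \emph{active} at $(H,X)$ if $\pbody r\subseteq H$ and
      $\nbody r\cap X=\emptyset$;
\item \emph{blocked} at $(H,X)$ if $\pbody r\not\subseteq X$ or
      $\nbody r\cap H\neq\emptyset$;
\item \emph{generating} for $X$ if it is active at $(X,X)$.
\end{itemize}
An active rule is generating, and a generating rule is never blocked.
A \emph{model} of $\Pi$ is a set of literals that contains no complementary pair
and contains the heads of its generating rules in $\Pi$.
A model $X$ is an \emph{answer set} if, for every $H\subsetneq X$, some rule
active at $(H,X)$ has its head outside $H$.
These are the consistent answer sets of~\cite{GL}.
They form an antichain under inclusion, denoted by $\AS(\Pi)$.

An \emph{ordered program} is a pair $P=(\Pi,<)$, where $<$ is a strict partial
order on $\Pi$.
If $r<q$, then $q$ has the higher priority and lies \emph{above} $r$.
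We call $P$ \emph{standard} if $<$ is empty.
Its \emph{size} $\|P\|$ is the number of literal occurrences in $\Pi$ plus the
number of pairs in $<$.
The set $\Lit(P)$ consists of the atoms of $P$ and their classical negations.

We define the three strategies by order preservation.
The agreement of this form with the original definitions is shown
in~\cite{DST,SW}.

\begin{definition}\label{def:pref}
Let $P=(\Pi,<)$ be an ordered program, $X\in\AS(\Pi)$ and $S\in\{\D,\W,\B\}$.
Then $X$ is \emph{$S$-preferred}, written $X\in\AS_S(P)$, if its generating rules
have an enumeration $r_1,\dots,r_m$ with two properties.
First, $r_i<r_j$ implies $j<i$.
Second, with $H_i=\{\head{r_j}\mid j<i\}$, row $S$ of the following table holds
for every $i$.
\begin{center}
\begin{tabular}{c|l|l}
 & the rule $r_i$ & each non-generating $q$ above $r_i$\\\hline
\D & $\pbody{r_i}\subseteq H_i$
   & is blocked at $(H_i,X)$\\
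\W & $\pbody{r_i}\subseteq H_i$ or $\head{r_i}\in H_i$
   & is blocked at $(H_i,X)$, or $\head q\in H_i$\\
\B & no condition
   & is blocked at $(H_i,X)$, or $\head q\in X$
\end{tabular}
\end{center}
\end{definition}

For a set $A$ of literals, $P+A$ results from $P$ by adding a new fact $L\la{}$
for each $L\in A$.
The new facts take part in no preference.

\begin{definition}\label{def:rep}
Let $P,Q$ be ordered programs and $S,T$ strategies.
Then $(Q,T)$ \emph{represents} $(P,S)$ if, for all $A\subseteq\Lit(P)$,
\[
  \AS_S(P+A)=\{Y\cap\Lit(P)\mid Y\in\AS_T(Q+A)\}.
\]
The atoms of $Q$ that do not occur in $P$ are \emph{auxiliary}.
\end{definition}

Without auxiliary atoms, this is uniform equivalence~\cite{EF}, applied across
two semantics.
All strategies select all answer sets of a standard program, so we omit $T$ when
$Q$ is standard.

\section{Preferences as guards}\label{sec:guards}

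We first describe the strategies by a condition on one derivation step.
Here $X$ is the candidate answer set and $H$ is the part of it derived so far.

\begin{definition}
Let $H\subseteq X$.
A rule $q$ is \emph{$S$-settled} at $(H,X)$ if it is blocked at $(H,X)$, or if
\[
  q\text{ is active at }(H,X)\ \ (S=\D),\qquad
  \head q\in H\ \ (S=\W),\qquad
  \head q\in X\ \ (S=\B).
\]
A rule $r$ is \emph{$S$-enabled} at $(H,X)$ if
\begin{enumerate}
\item $r$ is active at $(H,X)$ when $S\in\{\D,\W\}$, and generating for $X$ when
      $S=\B$; and
\item every rule above $r$ is $S$-settled at $(H,X)$.
\end{enumerate}
\end{definition}

Both properties persist when $H$ grows within $X$.
The next result is a variant of the fixpoint characterizations in~\cite{SW},
stated in the form that we need.

\begin{theorem}\label{thm:local}
Let $P=(\Pi,<)$ be an ordered program and let $A,X$ be sets of literals.
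Then $X\in\AS_S(P+A)$ iff $X$ is a model of $\Pi$ containing $A$ and, for every
$H$ with $A\subseteq H\subsetneq X$,
\begin{enumerate}
\item some rule of $\Pi$ that is active at $(H,X)$ has its head outside $H$, and
\item some rule of $\Pi$ that is $S$-enabled at $(H,X)$ has its head outside $H$.
\end{enumerate}
\end{theorem}

In particular, $X$ remains preferred when $A$ grows within $X$.
For \D- and \W-preference, Condition~2 implies Condition~1.
For \B-preference it does not, a fact that we exploit in Section~\ref{sec:sep}.

\paragraph{A normal form for \D- and \W-preference.}
Fix an atom $p$ of a nonempty ordered program $P$.
The \emph{guard} $[U,V]$ is the pair of rules
\[
  p\la U,\naf V \qquad\qquad \neg p\la U,\naf V .
\]
A consistent set misses one of the two heads.
Hence, if these rules are not generating, they are both settled exactly when they
are blocked, whatever the strategy.
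With a rule $q$ we associate three sets of guards:
\begin{align*}
G_0(q)&=\{\,[\{L\},\{L\}]\mid L\in\pbody q\,\},\\
G_\W(q)&=\{\,[\pbody q,\ \nbody q\cup\{\head q\}]\,\},\\
G_\D(q)&=\{\,[\pbody q,\ \nbody q\cup\{L\}]\mid L\in\pbody q\,\}\\
       &\qquad\cup\{\,[\pbody q\cup\{L\},\ \nbody q]\mid L\in\nbody q\,\}.
\end{align*}
The first set expresses groundedness.
The others express that $q$ is \W- or \D-settled.

\begin{definition}
Let $P=(\Pi,<)$ and $S\in\{\D,\W\}$.
The ordered program $N_S(P)$ consists of $\Pi$ and the guards in
$G_0(q)\cup G_S(q)$ for all $q\in\Pi$.
Each $r\in\Pi$ lies below both rules of every guard in
\[
  G_0(r)\cup\bigcup_{r<q}G_S(q),
\]
and there are no other preferences.
\end{definition}

Consider the program that separates \D- from \W-preference in~\cite{SW}:
\[
  r_1:\ a\la b\qquad r_2:\ b\la{}\qquad r_3:\ a\la{}\qquad\qquad r_2<r_1 .
\]
Its answer set $\{a,b\}$ is \W-preferred but not \D-preferred.
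In $N_\W(P)$, the rule $r_2$ lies below $[\{b\},\{a\}]$.
It waits for $a$, which $r_3$ supplies.
In $N_\D(P)$, it lies below $[\{b\},\{b\}]$ and waits in vain for its own head.
Neither outcome depends on the strategy used to read the new program.
This is so in general.

\begin{theorem}\label{thm:normal}
Let $P$ be a nonempty ordered program of size $n$ and $S\in\{\D,\W\}$.
For every $T\in\{\D,\W,\B\}$ and every set $A$ of literals,
\[
  \AS_T(N_S(P)+A)=\AS_S(P+A).
\]
The program $N_S(P)$ has the same atoms as $P$ and $O(n)$ rules.
Its size is $O(n)$ for $S=\W$ and $O(n^2)$ for $S=\D$.
\end{theorem}

\paragraph{A converse of the inclusions.}
Added rules that derive nothing new can also place each answer set at any desired
level of~\eqref{eq:sw}, with two small exceptions.

\begin{theorem}\label{thm:real}
Let $\Pi$ be a program and $\F_\D,\F_\W,\F_\B\subseteq\AS(\Pi)$.
There is an ordered program $P'=(\Pi',<)$ with $\AS(\Pi')=\AS(\Pi)$ and
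$\AS_S(P')=\F_S$ for all three $S$ iff
\begin{enumerate}
\item $\F_\D\subseteq\F_\W\subseteq\F_\B$,
\item every one-element member of $\F_\W$ belongs to $\F_\D$, and
\item $\emptyset\in\AS(\Pi)$ implies $\emptyset\in\F_\D$.
\end{enumerate}
\end{theorem}

\section{Separating the strategies}\label{sec:sep}

We now show that \B-preference has no small normal form of the above kind, nor
any other small representation under \D- or \W-preference with few auxiliary
atoms.

\paragraph{Two derivations under \B-preference.}
The two conditions of Theorem~\ref{thm:local} can be programmed independently.
Let $R_1,R_2$ be definite programs over a finite set $X$ of atoms, and fix
$p\in X$.
The ordered program $R_1\otimes R_2$ consists of
\begin{itemize}
\item a rule $g_a:\ \neg p\la\naf a$ for each $a\in X$;
\item each rule $a\la U$ of $R_1$, placed below $g_a$;
\item for each rule $a\la U$ of $R_2$, a rule $a\la a,U$, placed below $g_u$ for
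      all $u\in U$.
\end{itemize}
Its size is $O(|X|+\|R_1\|+\|R_2\|)$.

\begin{theorem}\label{thm:two}
For $A\subseteq X$, we have $X\in\AS_\B((R_1\otimes R_2)+A)$ iff
$\Cn(R_1,A)=\Cn(R_2,A)=X$.
\end{theorem}

For example, take $R_1=\{b\la a,\ c\la b\}$, $R_2=\{c\la a,\ b\la c\}$ and
$A=\{a\}$.
Then $\{a,b,c\}$ is \B-preferred.
Groundedness is checked in the order $a,b,c$, and the preferences in the order
$a,c,b$.
The other two strategies have only one derivation at their disposal.

\paragraph{Limits of a single derivation.}
A representing program might use atoms of the original program to record
intermediate results.
It cannot tell, however, whether it has derived such an atom or received it as a
fact.
The next definition describes programs for which this matters for every atom.

Let $f$ be a monotone Boolean function on the subsets of a finite set $Z$.
A \emph{block} is a finite set $U$ of atoms divided into two disjoint
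\emph{halves} $U^1,U^2$, each properly containing a copy of $Z$.
For $z\subseteq Z$, let $z^j$ be its copy in $U^j$.

\begin{definition}\label{def:test}
The pair $(P,S)$ \emph{tests $f$ on $b$ blocks} if there is a union $X$ of $b$
disjoint blocks of atoms of $P$ such that the following hold for all
$A\subseteq X$.
\begin{description}
\item[T1] If each block $U$ meets $A$ in $U^1$, in $U^2$, or in some
  $z^1\cup z^2$ with $f(z)=1$, then $X\in\AS_S(P+A)$.
  The choice may vary from block to block.
\item[T2] If some block $U$ meets $A$ in $(U^j\setminus\{a\})\cup z^{3-j}$, where
  $j\in\{1,2\}$, $a\in U^j$ and $f(z)=0$, then $X\notin\AS_S(P+A)$.
\end{description}
\end{definition}

A whole half is thus sufficient, but a half with one atom missing is not, unless
$f$ holds on the other half.
Before deriving the missing atom, a program must therefore check $f$.
The next theorem turns this into a statement about formulas.
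A \emph{monotone CNF} over $Z$ is a set of \emph{clauses} $K\subseteq Z$, and it
holds at $z$ if $z$ meets every clause.

\begin{theorem}\label{thm:transfer}
Let $(P,S)$ test $f$ on $10t+1$ blocks.
Let $(Q,T)$ represent $(P,S)$, where $T\in\{\D,\W\}$ and $Q$ has $s$ rules and at
most $t$ auxiliary atoms.
Then, for every probability distribution $\mu$ on $f^{-1}(1)$, there is a
monotone CNF $\varphi$ such that
\begin{enumerate}
\item $\varphi$ holds with $\mu$-probability at least $1/(3s^3)$,
\item $\varphi$ implies $f$, and
\item $\varphi$ has at most $s+|Z|$ clauses, all of them singletons if $Q$ is
      standard.
\end{enumerate}
\end{theorem}

It remains to find a function that is easy for definite programs and hard for
such formulas.

\begin{theorem}\label{thm:hard}
For every sufficiently large $k$, there are a definite program $C$ of size
$O(k\log k)$, a set $Z$ of its atoms, and an atom $o\notin Z$ of $C$ with the
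following property.
For $z\subseteq Z$, let $f(z)=1$ iff $o\in\Cn(C,z)$.
There is a distribution $\mu$ on $f^{-1}(1)$ under which every monotone CNF that
implies $f$ and has fewer than $2^{k-2}$ clauses holds with probability at most
$2^{-k}$.
\end{theorem}

These results combine into our lower bounds.

\begin{theorem}\label{thm:lower}
There are constants $c>0$ and $\lambda_0$ such that the following hold for all
integers $n\geq1$ and $t\geq0$ with $\lambda=n/(t+1)\geq\lambda_0$.
\begin{enumerate}
\item There is an ordered program $P$ of size at most $n$ such that, if $(Q,\D)$
  or $(Q,\W)$ represents $(P,\B)$ with at most $t$ auxiliary atoms, then $Q$ has
  at least $2^{c\lambda/\log\lambda}$ rules.
\item There is an ordered program $P$ of size at most $n$ such that, for each
  $S\in\{\D,\W,\B\}$, every standard program representing $(P,S)$ with at most
  $t$ auxiliary atoms has at least $2^{c\lambda}$ rules.
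\end{enumerate}
\end{theorem}

Only the rules of $Q$ are counted.
Their bodies and the order on them are unrestricted.

\paragraph{Compilation into standard programs.}
The lower bounds are close to optimal at both ends of the range of $t$.

\begin{theorem}\label{thm:upper}
Let $P$ be an ordered program of size $n$ and $S\in\{\D,\W,\B\}$.
Then $(P,S)$ is represented by
\begin{enumerate}
\item a standard program of size $2^{O(n)}$ without auxiliary atoms, and
\item a standard program with $O(n)$ auxiliary atoms, whose size is $O(n)$ for
      $S\in\{\W,\B\}$ and $O(n^2)$ for $S=\D$.
\end{enumerate}
\end{theorem}

Without auxiliary atoms, the worst-case cost of eliminating preferences is
therefore $2^{\Theta(n)}$.
The cost of passing from \B- to \D- or \W-preference lies between
$2^{\Omega(n/\log n)}$ and $2^{O(n)}$.

\paragraph{Relationships.}
Let $\mathrm{St}$ stand for standard programs under answer set semantics.
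Given a function $t(n)$, write $S\preceq T$ if every program of size at most $n$
under $S$ has a representation under $T$ with at most $t(n)$ auxiliary atoms and
size bounded by a fixed polynomial in $n$.
Write $S\approx T$ if this holds in both directions, and $S\prec T$ if it holds
only from $S$ to $T$.
Our results are summarized as follows.

\begin{theorem}\label{thm:main}
If $t(n)=o(n/(\log n\log\log n))$, and in particular if $t(n)=0$, then
\[
  \mathrm{St}\ \prec\ \D\ \approx\ \W\ \prec\ \B .
\]
If $t(n)$ is a sufficiently large constant multiple of $n$, then
$\mathrm{St}\approx\D\approx\W\approx\B$.
\end{theorem}

\section{Discussion and related work}

The closest work is~\cite{SW}.
It explains~\eqref{eq:sw} by a diminishing interaction between groundedness and
preference, and it observes that \B-preference checks the two separately.
Theorems~\ref{thm:two} and~\ref{thm:lower} measure what this separation is worth.
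The survey~\cite{DSTW} classifies approaches by qualitative criteria, and
\v{S}imko~\cite{Simko} adds a branch of further inclusions.
Faber and Konczak~\cite{FK} ask when two ordered programs are interchangeable
under a fixed strategy.
We know of no earlier size separation between the strategies.

The upper bounds of Theorem~\ref{thm:upper} use familiar methods and serve to
calibrate the lower bounds.
The first builds a program from a list of intended models, in the spirit
of~\cite{EFPTW}.
The second adapts the control atoms of~\cite{DST} and the separate preference
check of~\cite{EFLP} to untranslated facts.

Comparing formalisms by succinctness goes back to Gogic et al.~\cite{GKPS}.
Translations that leave facts untouched were studied by Gottlob~\cite{Gottlob},
and modular translations between program classes by Janhunen~\cite{Janhunen}.
Lifschitz and Razborov~\cite{LR}, and Shen and Zhao~\cite{SZ}, compare the sizes
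of unordered programs and propositional formulas.

Theorem~\ref{thm:hard} amounts to a lower bound for monotone depth-three
circuits, and its ingredients come from that area.
The function resembles the generation function of Raz and McKenzie~\cite{RM}.
Bounding the probability covered by a single CNF is the usual approach to depth
three; see~\cite{Hirahara}.
Shattered sets are used in small-depth lower bounds in~\cite{PSZ,GRSS}.
The connection between depth three and the removal of long paths goes back to
Valiant~\cite{Valiant}, and the graphs we use are those of Erd\H{o}s, Graham and
Szemer\'edi~\cite{EGS}.

Two questions remain open.
One is whether the factor $\log\lambda$ in Theorem~\ref{thm:lower} can be
removed.
The other is whether \B-preference stays more succinct than \W-preference when no
facts are added, or when facts are confined to atoms that occur in no rule head.
Our proof does not cover these weaker notions, since T1 and T2 supply derived
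atoms as facts.

\section{Conclusion}

On a fixed program, the three strategies form a chain, and almost every chain
occurs.
Once programs may be rewritten while preserving their behavior under added facts,
two levels remain above standard programs.
The choice between \D- and \W-preference costs at most a quadratic rewriting over
the same atoms.
The choice of \B-preference can save a nearly exponential number of rules,
because its check of the preferences provides a second derivation over the same
atoms.
Recovering that derivation at polynomial cost takes an almost linear number of
new atoms in the worst case.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The added facts are always active and enabled, and they lie above no rule.
One of them has its head outside $H$ exactly if $A\not\subseteq H$.
It therefore suffices to treat $A=\emptyset$.
Being a model and satisfying Condition~1 then means being an answer set.
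So let $X\in\AS(\Pi)$.
We show that $X$ is $S$-preferred iff Condition~2 holds for all $H\subsetneq X$.

\emph{Only-if part.}
Take an enumeration as in Definition~\ref{def:pref}, and let $H\subsetneq X$.
Since $X$ is the set of heads of its generating rules, there is a least $i$ with
$\head{r_i}\notin H$.
Then $H_i\subseteq H$.
For $S\in\{\D,\W\}$, the table gives $\pbody{r_i}\subseteq H_i$, so $r_i$ is
active at $(H,X)$.
Let $q$ be above $r_i$.
If $q$ is not generating, the table shows that it is $S$-settled at $(H,X)$.
Otherwise $q=r_j$ with $j<i$, so $\head q\in H$, and for $S=\D$ also
$\pbody q\subseteq H_j\subseteq H$.
Again $q$ is $S$-settled.
Hence $r_i$ is $S$-enabled.

\emph{If part.}
We build the enumeration in stages.
Let $H$ be the set of heads listed so far, and suppose that some generating rule
is unlisted.
If $H\neq X$, Condition~2 gives an unlisted rule $r$ that is $S$-enabled at
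$(H,X)$.
If $H=X$, any unlisted generating rule $r$ is $S$-enabled, because every rule is
settled at $(X,X)$.
Append $r$ and all unlisted generating rules above it, with higher rules first.
Every listed rule is then preceded by all generating rules above it.

We check the table for the appended rules.
For $S\in\{\D,\W\}$, the rule $r$ is active at $(H,X)$.
Any other appended rule is settled and not blocked.
So it is active at $(H,X)$ if $S=\D$, and has its head in $H$ if $S=\W$.
This gives the condition on $r_i$.
A non-generating rule above an appended rule is above $r$.
It is thus settled and not active at $(H,X)$, which gives the condition on $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
The bounds follow by counting, since $G_\W(q)$ has one guard, while $G_0(q)$ and
$G_\D(q)$ have at most one guard per body literal of $q$.

Say that $[U,V]$ \emph{holds} at $(H,X)$ if its rules are blocked there, that is,
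if $U\not\subseteq X$ or $V\cap H\neq\emptyset$.
Let $X$ be a model of $\Pi$.
Guards in $G_0(q)$ and $G_\D(q)$ hold at $(X,X)$ because $U\cap V\neq\emptyset$.
The guard in $G_\W(q)$ holds at $(X,X)$ because otherwise $q$ would be generating
with its head outside $X$.
So no guard rule is generating for $X$.
It follows that $P$ and $N_S(P)$ have the same models and, for each model, the
same active rules.

Fix a model $X$ and $H\subseteq X$.
We have the following facts at $(H,X)$.
\begin{enumerate}
\item Both rules of a guard are $T$-settled iff the guard holds.
  Indeed, if it fails, neither rule is blocked or active, and one of them has its
  head outside $X$.
\item A rule $q\in\Pi$ is $S$-settled iff all guards in $G_S(q)$ hold.
  For $S=\W$ this is the definition.
  For $S=\D$, all these guards hold if $q$ is blocked.
  If $q$ is not blocked, the guard for $L\in\pbody q$ holds iff $L\in H$, and the
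  guard for $L\in\nbody q$ holds iff $L\notin X$.
  So they all hold iff $q$ is active.
\item A generating rule $r\in\Pi$ is active iff all guards in $G_0(r)$ hold.
\end{enumerate}
Hence $r\in\Pi$ is $T$-enabled in $N_S(P)$ iff it is $S$-enabled in $P$.
Guard rules are not enabled, as they are not generating.
Theorem~\ref{thm:local} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
We use Theorem~\ref{thm:local} throughout.

\emph{Only-if part.}
Condition~1 is~\eqref{eq:sw}, and it can be seen as follows.
A \W-enabled rule is \B-enabled.
Next, let $r$ be $<$-maximal among the \D-enabled rules with head outside $H$.
A rule above $r$ that is not blocked is active, hence \D-enabled by transitivity,
and so has its head in $H$.
Thus $r$ is \W-enabled.

If $|X|=1$, only $H=\emptyset$ has to be considered, and there \W-settled means
blocked.
This gives Condition~2.
If $X=\emptyset$, there is no $H$ to consider, which gives Condition~3.

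\emph{If part.}
Every $X\in\AS(\Pi)\setminus\F_\D$ is nonempty.
Choose $r_X\in\Pi$ active at $(\emptyset,X)$, put $L_X=\head{r_X}$, and add one
rule $q_X$:
\begin{enumerate}
\item[(a)] if $X\notin\F_\B$, the rule $\overline{L_X}\la X,\naf L_X$, above all
  rules of $\Pi$;
\item[(b)] if $X\in\F_\B\setminus\F_\W$, the rule $L_X\la X$, above all rules of
  $\Pi$;
\item[(c)] if $X\in\F_\W\setminus\F_\D$, the rule $L_X\la X$, above all rules of
  $\Pi$ except $r_X$.
\end{enumerate}
There are no other preferences.
Each added rule is either never generating or has its head in its positive body.
So the answer sets are unchanged.
As they form an antichain, $q_{X'}$ is blocked at $(H,X)$ for every answer set
$X\neq X'$.
In particular, every $X\in\F_\D$ is preferred under all strategies.
For any other answer set $X$, only $q_X$ matters.

In case~(a), $q_X$ is neither generating nor \B-settled at $(\emptyset,X)$.
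No rule is \B-enabled there, so $X$ is not \B-preferred.

In case~(b), $q_X$ is always \B-settled, so $X$ is \B-preferred.
At $(\emptyset,X)$ it is neither active nor \W-settled, so $X$ is not
\W-preferred.

In case~(c), $r_X$ is \W-enabled at every $(H,X)$.
If its head is in $H$, then $q_X$ is \W-settled and all active rules are
\W-enabled.
So $X$ is \W-preferred.
By Condition~2, $H=\{L_X\}$ is a proper subset of $X$.
At this $H$, the rule $q_X$ is neither active nor blocked, so only $r_X$ is
\D-enabled.
Its head is in $H$, and $X$ is not \D-preferred.
The remaining memberships follow from~\eqref{eq:sw}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
No $g_a$ is generating for $X$.
All other rules are generating and have their heads in $X$, so $X$ is a model.
Let $H\subseteq X$.
An active rule stemming from $R_2$ has its head in $H$.
Hence Condition~1 of Theorem~\ref{thm:local} holds iff $H$ is not closed under
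$R_1$.

The rule $g_a$ is \B-settled at $(H,X)$ iff $a\in H$.
So a \B-enabled rule stemming from $R_1$ has its head in $H$, and the rule
stemming from $a\la U$ in $R_2$ is \B-enabled iff $U\subseteq H$.
Hence Condition~2 holds iff $H$ is not closed under $R_2$.
The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $b=10t+1$ and let $X$ be as in Definition~\ref{def:test}.
Enabled means $T$-enabled in $Q$.
A \emph{candidate} is a consistent set $Y$ consisting of $X$ and literals over
auxiliary atoms.
There are at most $3^t$ candidates.
Say that $Y$ \emph{accepts} $A\subseteq X$ if $Y\in\AS_T(Q+A)$.
Then $X\in\AS_S(P+A)$ iff some candidate accepts $A$.

By Theorem~\ref{thm:local}, $Y$ accepts $A$ iff $Y$ is a model of $Q$ and, for
every $H$ with $A\subseteq H\subsetneq Y$, some rule enabled at $(H,Y)$ has its
head outside $H$.
So acceptance passes to supersets of $A$ within $X$.
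Moreover, an accepted set $A$ has a \emph{run}.
This is a sequence of distinct rules of $Q$ leading from $A$ to $Y$, in which
each rule is enabled at the current set and adds its head as a new element.

\emph{Step 1: fixing the candidate.}
A \emph{pattern} is a word $\pi\in\{1,2,*\}^b$, with one symbol per block.
It determines a random set $A_\pi\subseteq X$.
A block $U$ with symbol $j\in\{1,2\}$ contributes $U^j$.
A block with symbol $*$ contributes $z^1\cup z^2$, where $z$ is drawn from $\mu$
independently for each such block.
By T1, every outcome is accepted by some candidate.
So for each $\pi$, some candidate accepts $A_\pi$ with probability at least
$3^{-t}$.
One candidate $Y$ does so for a set $\mathcal P$ of at least $3^{b-t}$ patterns.
Fix this $Y$.

Call a block $U$ \emph{rigid} if $Y$ accepts both $X\setminus U^1$ and
$X\setminus U^2$.
If symbol $j$ occurs at $U$ in a pattern of $\mathcal P$, then $Y$ accepts a
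subset of $X\setminus U^{3-j}$, and hence this set itself.
So at most two symbols occur in $\mathcal P$ at a block that is not rigid.

Give a pattern the weight $2^{-e}$, where $e$ is its number of stars at rigid
blocks.
Summing block by block, the total weight of $\mathcal P$ is at most $(5/2)^b$.
If all patterns in $\mathcal P$ had $e\leq t$, we would get
$3^{b-t}2^{-t}\leq(5/2)^b$, that is, $(6/5)^b\leq6^t$.
This is false, since $(6/5)^{10}>6$ and $b=10t+1$.
We may thus fix $\pi\in\mathcal P$ and $t+1$ rigid blocks at which $\pi$ has a
star.

\emph{Step 2: fixing the rules for auxiliary literals.}
Choose a run for each outcome of $A_\pi$ that $Y$ accepts.
These runs are nonempty, so $s\geq1$.
The \emph{trace} of a run is its subsequence of rules with heads in
$Y\setminus X$.
All traces have length $|Y\setminus X|\leq t$, so there are at most $s^t$ of
them.
Hence there is a trace $\tau$ such that, with probability at least $(3s)^{-t}$,
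the outcome is accepted by $Y$ and has trace $\tau$.

For the $i$-th of our $t+1$ blocks, let $M_i$ be the set of values $z$ that this
block takes in such outcomes.
By independence, $\prod_i\mu(M_i)\geq(3s)^{-t}$.
So $\mu(M_i)\geq1/(3s)$ for some $i$.
Let $U$ be the corresponding block and $M=M_i$.

\emph{Step 3: fixing the first rule for the block.}
For each $z\in M$, choose an accepted outcome with trace $\tau$ that meets $U$ in
$z^1\cup z^2$.
Since $z^1\cup z^2\neq U$, its run has a first rule $r$ with head in $U$.
Let $h$ be the number of trace rules before $r$, so that $0\leq h\leq s-1$.
The pair $(r,h)$ takes at most $s^2$ values.
It is therefore constant on a set $M'\subseteq M$ with $\mu(M')\geq1/(3s^3)$.
Fix this value and put $a=\head r$.
By symmetry, assume $a\in U^1$.
Let $q_1,\dots,q_h$ be the first $h$ rules of $\tau$, and let $q_{h+1}=r$.

For arbitrary $z\subseteq Z$ and $1\leq l\leq h+1$, define
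\begin{align*}
  O(z)&=(X\setminus U)\cup(U^1\setminus\{a\})\cup z^2,\\
  O_l(z)&=O(z)\cup\{\head{q_1},\dots,\head{q_{l-1}}\}.
\end{align*}
Let $\varphi(z)$ state that $q_l$ is enabled at $(O_l(z),Y)$ for every $l$.

\emph{Step 4: verifying the three claims.}
Let $z\in M'$.
In its chosen run, the current set just before $q_l$ meets $U$ in $z^1\cup z^2$.
It does not contain $a$, and its auxiliary literals are the heads of
$q_1,\dots,q_{l-1}$.
So it is contained in $O_l(z)$.
Thus $\varphi(z)$ holds, which proves Claim~1.

Now let $z$ be any set satisfying $\varphi$.
We show that $Y$ accepts $O(z)$.
Let $O(z)\subseteq H\subsetneq Y$.
If $a\in H$, then $X\setminus U^2\subseteq H$, and rigidity provides a rule
enabled at $(H,Y)$ with head outside $H$.
If $a\notin H$, take the least $l$ with $\head{q_l}\notin H$.
Then $O_l(z)\subseteq H$, so $q_l$ is such a rule.
Hence $X\in\AS_S(P+O(z))$, and T2 yields $f(z)=1$.
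This proves Claim~2.

Finally, each $q_l$ is generating for $Y$.
So it is enabled at $(H,Y)$ iff $\pbody{q_l}\subseteq H$ and every $q$ above it
is settled.
A rule $q$ with $\pbody q\not\subseteq Y$ is always settled.
For any other $q$, being settled means
\begin{itemize}
\item that $H$ meets $\nbody q\cup\{\head q\}$, if $T=\W$;
\item that $H$ meets $\nbody q$, if $T=\D$ and $q$ is not generating for $Y$;
\item that $\pbody q\subseteq H$, if $T=\D$ and $q$ is generating for $Y$.
\end{itemize}
Thus $\varphi(z)$ is a conjunction of conditions ``$O_l(z)$ meets $V$''.
Here $V$ is a singleton or one of at most $s$ fixed sets, one for each rule $q$.
Only singletons occur if $Q$ is standard.
Each such condition either holds for all $z$ or says that $z^2$ meets $V$.
In the latter case it is a clause that depends on $V$ alone, and this clause is
nonempty by Claim~1.
This proves Claim~3.
\end{proof}

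The proof of Theorem~\ref{thm:hard} uses two published results.

\begin{lemma}[Erd\H{o}s, Graham and Szemer\'edi~\cite{EGS}]\label{lem:egs}
There is an integer $\gamma$ such that, for every sufficiently large $k$, some
acyclic directed graph with at most $\gamma k$ vertices and at most
$\gamma k\log k$ edges contains a directed path on $k$ vertices after the
deletion of any $k$ or fewer vertices.
\end{lemma}

A set $\Sigma\subseteq\{0,1\}^V$ \emph{shatters} $I\subseteq V$ if every map
$I\to\{0,1\}$ is the restriction of a member of $\Sigma$.

\begin{lemma}[Pajor's form of the Sauer--Shelah lemma~\cite{Pajor}]
\label{lem:pajor}
For finite $V$, every $\Sigma\subseteq\{0,1\}^V$ shatters at least $|\Sigma|$
subsets of $V$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{The graph.}
In the graph of Lemma~\ref{lem:egs}, replace each vertex by $\gamma+1$ copies,
and each edge by all edges from copies of its tail to copies of its head.
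The resulting graph $(V,E)$ is acyclic, and $|V|+|E|=O(k\log k)$.
Let $I$ be a uniformly random subset of $V$.
If $I$ contains no directed path on $k$ vertices, then more than $k$ original
vertices have no copy in $I$.
A union bound over the sets of original vertices gives
\begin{equation}\label{eq:path}
  \Pr[\,I\text{ contains no directed path on }k\text{ vertices}\,]
  \leq2^{\gamma k}\,2^{-(\gamma+1)k}=2^{-k}.
\end{equation}

\emph{The function.}
Let $Z$ consist of atoms $e(u,\alpha,v,\beta)$ for $(u,v)\in E$ and labels
$\alpha,\beta\in\{0,1\}$.
For all vertices, edges and labels, $C$ has the rules
\begin{align*}
\mathit{via}(u,v,\beta)&\la\mathit{lab}(u,\alpha),\ e(u,\alpha,v,\beta),\\
\mathit{lab}(v,\beta)&\la\{\mathit{via}(u,v,\beta)\mid(u,v)\in E\},\\
\mathit{has}(v)&\la\mathit{lab}(v,\beta),\\
o&\la\{\mathit{has}(v)\mid v\in V\}.
\end{align*}
Its size is $O(|V|+|E|)$, and $f(z)=1$ iff some label is derived from $z$ for
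every vertex.
For $x\in\{0,1\}^V$, put $z_x=\{e(u,x_u,v,x_v)\mid(u,v)\in E\}$.
By induction along the graph, all atoms $\mathit{lab}(v,x_v)$ are derived from
$z_x$.
So $f(z_x)=1$.
Let $\mu$ be the distribution of $z_x$ for uniformly random $x$.

\emph{The bound.}
Let $\varphi$ be a monotone CNF implying $f$, and let $\Sigma$ be the set of $x$
such that $\varphi$ holds at $z_x$.
Suppose that $\Sigma$ shatters the vertices of a directed path $v_1,\dots,v_k$.
We show that $\varphi$ has at least $2^{k-2}$ clauses.

For $d=(d_2,\dots,d_{k-1})\in\{0,1\}^{k-2}$, put $\Lambda_1=\{0,1\}$,
$\Lambda_i=\{d_i\}$ for $1<i<k$, and $\Lambda_k=\emptyset$.
Let
\[
  F_d=\{e(v_i,\alpha,v_{i+1},\beta)\mid
        1\leq i<k,\ \alpha\in\Lambda_i,\ \beta\notin\Lambda_{i+1}\}.
\]
By induction on $i$, every label of $v_i$ derived from $Z\setminus F_d$ lies in
$\Lambda_i$.
Hence $f(Z\setminus F_d)=0$, and $\varphi$ has a clause $K_d\subseteq F_d$.

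Fix $i$ with $1<i<k$.
By shattering, there is $x\in\Sigma$ with $x_{v_j}\in\Lambda_j$ for $j\leq i$ and
$x_{v_j}\notin\Lambda_j$ for $j>i$.
The only element of $z_x\cap F_d$ belongs to the edge $(v_i,v_{i+1})$.
As $z_x$ meets $K_d$, the clause $K_d$ contains an atom for this edge.
Every atom of $F_d$ for this edge has first label $d_i$.
So $K_d$ determines $d_i$ for each $i$, and the $2^{k-2}$ clauses $K_d$ are
distinct.

If $\varphi$ has fewer clauses, then no set shattered by $\Sigma$ contains a
directed path on $k$ vertices.
Lemma~\ref{lem:pajor} and~\eqref{eq:path} then give
$|\Sigma|\leq2^{|V|-k}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts, $X$ is the union of $10t+1$ disjoint blocks.

\emph{Part 1.}
Take $C,Z,o,f,\mu$ from Theorem~\ref{thm:hard}.
Each half $U^j$ of a block $U$ is a copy of the set of atoms of $C$.
Write $C^j$ and $o^j$ for the corresponding copies of $C$ and $o$.
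For $j=1,2$, let $R_j$ be the union, over all blocks, of
\[
  C^j\ \cup\ \{o^j\la U^{3-j}\}\ \cup\ \{u\la o^j\mid u\in U\},
\]
and put $P=R_1\otimes R_2$.

We use Theorem~\ref{thm:two} to check that $(P,\B)$ tests $f$.
Both closures are computed block by block.
Suppose that $A\cap U$ is $U^1$, $U^2$, or $z^1\cup z^2$ with $f(z)=1$.
Then each $R_j$ obtains $o^j$, and hence all of $U$.
This gives T1.
Suppose instead that $A\cap U=(U^j\setminus\{a\})\cup z^{3-j}$ with $a\in U^j$
and $f(z)=0$.
The set
\[
  (X\setminus U)\cup(U^j\setminus\{a\})\cup\Cn(C^{3-j},z^{3-j})
\]
contains $A$, but it contains neither $a$ nor this block's $o^{3-j}$.
It is therefore closed under $R_{3-j}$ and differs from $X$.
This gives T2.

For some constant $c_1$ we have $\|P\|\leq c_1(t+1)k\log k$.
Choose the largest $k$ with $c_1k\log k\leq\lambda$.
Then $\|P\|\leq n$ and $k=\Theta(\lambda/\log\lambda)$.
If $Q$ has $s$ rules, Theorems~\ref{thm:transfer} and~\ref{thm:hard} give
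$s+|Z|\geq2^{k-2}$ or $3s^3\geq2^k$.
Since $|Z|=O(k\log k)$, both cases yield $s\geq2^{k/4}$ for large $k$.

\emph{Part 2.}
Let $Z$ be the union of $k$ disjoint pairs $J_1,\dots,J_k$, and let $f(z)=1$ iff
$z$ meets every pair.
The halves of a block are $U^j=Z^j\cup\{o^j\}$.
For each block, the program $P_0$ has the rules
\[
  o^j\la{},\qquad o^j\la U^{3-j},\qquad u\la o^1,o^2,\qquad
  \neg o^1\la\naf J_i^j,
\]
for $j\in\{1,2\}$, $u\in U$ and $1\leq i\leq k$.
The two facts of a block lie below its $2k$ rules of the last kind, and there are
no other preferences.
The set $X$ is a model.
The two facts of a block are \W-enabled at $(H,X)$ iff $H$ meets all $2k$ pairs
of that block.

Let $A$ be as in T1, let $A\subseteq H\subsetneq X$, and choose a block
$U\not\subseteq H$.
If $o^1,o^2\in H$, a rule of the third kind is enabled and has its head outside
$H$.
If some $o^j\notin H$, then $A\cap U$ is $U^{3-j}$ or $z^1\cup z^2$ with
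$f(z)=1$, and a rule of the second or first kind with head $o^j$ is enabled.
So T1 holds for $(P_0,\W)$.
For $A$ and $U$ as in T2, put $H=A\cup(X\setminus U)$.
This set misses $a$, $o^{3-j}$ and a pair in $U^{3-j}$, so no rule of the block
is enabled.
All other enabled rules have their heads in $H$.
So T2 holds as well.

Let $P=N_\W(P_0)$.
By Theorem~\ref{thm:normal}, $(P,S)$ tests $f$ for all three $S$, and
$\|P\|\leq c_2(t+1)k$ for a constant $c_2$.
Take $k=\lfloor\lambda/c_2\rfloor$, and let $\mu$ be uniform on the $2^k$ sets
with exactly one element from each pair.
A CNF of singleton clauses that implies $f$ must require an element of each pair.
It thus holds with probability at most $2^{-k}$.
Theorem~\ref{thm:transfer} gives $3s^3\geq2^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $P=(\Pi,<)$.
Both translations contain, for each $r\in\Pi$, the rule
\begin{equation}\label{eq:constraint}
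  \head r\la\pbody r,\ \naf\nbody r,\ \naf\head r .
\end{equation}
These rules have the same models as $\Pi$, and none of them is generating for
such a model.

\emph{Part 1.}
For all $A\subseteq\Lit(P)$, $X\in\AS_S(P+A)$ and $L\in X$, add the rule
\[
  L\la A,\ \naf(\Lit(P)\setminus X).
\]
The resulting standard program $Q$ has size $2^{O(n)}$.
Let $Y\subseteq\Lit(P)$ be a model of $\Pi$.
The displayed rule is generating for $Y$ iff $A\subseteq Y\subseteq X$.
This forces $Y=X$.
Otherwise Theorem~\ref{thm:local} would give a rule of $\Pi$ that is active at
$(Y,X)$, hence generating for $Y$, with its head outside $Y$.
So $Y$ is a model of $Q$.

Let $A'\subseteq Y$.
It follows that $Y$ is an answer set of $Q+A'$ iff every $H$ with
$A'\subseteq H\subsetneq Y$ contains some $A$ with $Y\in\AS_S(P+A)$.
If $Y\in\AS_S(P+A')$, this holds with $A=A'$.
Conversely, suppose that it holds.
If $A'\neq Y$, take $H=A'$ and use that $Y$ remains preferred when $A$ grows.
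If $A'=Y$, then $Y\in\AS_S(P+A')$ directly by Theorem~\ref{thm:local}.

\emph{Part 2.}
We treat $S=\B$, using a constant number of auxiliary atoms per atom and per
rule.
The other two cases then follow from Theorem~\ref{thm:normal}.
Besides~\eqref{eq:constraint}, let $Q$ contain the following rules for
$L\in\Lit(P)$, $r\in\Pi$, $L^+\in\pbody r$ and $L^-\in\nbody r$.
New predicates are applied to sets elementwise.
\begin{align*}
&\mathit{out}(L)\la\naf L,\qquad
 \mathit{gr}(L)\la L,\qquad
 \mathit{en}(L)\la L,\\
&\mathit{gr}(\head r)\la\mathit{gr}(\pbody r),\ \naf\nbody r,\\
&\mathit{en}(\head r)\la\{\mathit{st}(q)\mid r<q\},\
   \naf\mathit{out}(\pbody r),\ \naf\nbody r,\\
&\mathit{st}(r)\la\naf L^+,\qquad
 \mathit{st}(r)\la\mathit{en}(L^-),\qquad
 \mathit{st}(r)\la\naf\mathit{out}(\head r),\\
&\mathit{ok}(L)\la\naf L,\qquad
 \mathit{ok}(L)\la\mathit{gr}(L),\mathit{en}(L),\qquad
 \mathit{done}\la\mathit{ok}(\Lit(P)),\\
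&L\la\mathit{done},\ \naf\mathit{out}(L).
\end{align*}
The size is $O(n)$.
If $Y$ is an answer set of $Q+A$, then $X=Y\cap\Lit(P)$ is a model of $\Pi$
containing $A$, and $\mathit{out}(L)\in Y$ iff $L\notin X$.

Now fix any model $X$ of $\Pi$ with $A\subseteq X\subseteq\Lit(P)$.
The values just described determine all default negations in $Q$, and hence the
reduct of $Q+A$.
Let $Y_X$ be the least set closed under this reduct.
It contains $\mathit{out}(L)$ iff $L\notin X$.
So $X$ is the projection of an answer set iff $Y_X\cap\Lit(P)=X$.

By induction on the derivation of $Y_X$, no literal of $\Lit(P)\setminus X$ is
derived and no rule~\eqref{eq:constraint} is applied.
Thus $Y_X\cap\Lit(P)$ is $X$ if $\mathit{done}$ is derived, and $A$ otherwise.
Moreover, $\mathit{done}$ is derived iff it can be derived without the rules in
the last line.
Without them, $\mathit{gr}$ holds on the least $H\supseteq A$ closed under the
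rules active at $(H,X)$.
Likewise, $\mathit{en}$ holds on the least $H\supseteq A$ closed under the rules
\B-enabled at $(H,X)$, with $\mathit{st}$ marking the \B-settled rules.
So $\mathit{done}$ is derived iff both sets equal $X$, which is the case in
particular if $A=X$.
By Theorem~\ref{thm:local}, $Y_X\cap\Lit(P)=X$ iff $X\in\AS_\B(P+A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A standard program represents itself under every strategy, and
Theorem~\ref{thm:normal} gives $\D\approx\W\preceq\B$.
If $t(n)=o(n/(\log n\log\log n))$, then $\lambda=n/(t(n)+1)$ satisfies
$\lambda/\log\lambda=\omega(\log n)$.
Both bounds of Theorem~\ref{thm:lower} are then superpolynomial, which excludes
$\B\preceq\W$ and $\D\preceq\mathrm{St}$.
The last assertion follows from Part~2 of Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
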